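# The Query Complexity of Learning Ordered Forests with Repeated Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arimura, Sakamoto and Arikawa studied query learning of ordered gapped tree patterns under the assumption that no gap variable is repeated. We determine how far this assumption can be relaxed when the alphabet is infinite, tree variables are not repeated, and hypotheses are arbitrary forests. The *index* of a pattern is the largest $h$ such that $h$ of its gap variables occur at least $h$ times each. Consider forests of $m$ patterns, and let $n$ bound the sizes of patterns and counterexamples.

For fixed $h\ge1$, the total size of the equivalence, subset and membership queries needed at index $h$ lies between $\Omega((n/\log n)^h)$ and $O(m^3n^{h+4}\log(mn))$. Time $m^2n^{2h+O(1)}$ suffices. With no bound on the index and polynomial $m$, the optimal query size and time are both $2^{\Theta(\sqrt{n\log n})}$. The lower bounds are unconditional and hold for a single path. The same bounds hold for unions of non-erasing string patterns.

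The restriction on tree variables cannot be dropped. Three gap-free patterns, each with at most one repeated tree variable, can require $2^{n-4}-1$ queries. This contradicts the forest theorem of the original technical report.

**Keywords:** exact learning, query learning, lower bounds, tree patterns, pattern languages, semi-structured data

## 1 Introduction

Queries on semi-structured data use wildcards for sequences of tags. A wildcard that is used twice expresses a join: two items must be reached through the same sequence of tags. It is natural to ask how many such joins a query can contain and still be learnable.

Arimura, Sakamoto and Arikawa [6] modeled these queries by *ordered gapped tree patterns*, in which gap variables stand for paths and tree variables stand for subtrees. They used the into-matching semantics of Amoth, Cull and Tadepalli [1] and an infinite alphabet. The conference version [7] gives polynomial time algorithms for single patterns and for forests without repeated tree variables. The patterns of [6] contain no repeated gap variable, and the connection with general pattern languages is left there as a future problem.

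Repeated variables have a long history in the case of strings [2]. Angluin [3] proved an exponential lower bound for equivalence, membership and subset queries when each hypothesis is a single pattern. That argument withholds all positive examples, so it does not apply when the empty hypothesis is available, as it is in [6]. Matsumoto and Shinohara [14] learn string patterns whose variables occur at most $k$ times from one positive example and $n^{k+O(1)}$ membership queries. Kearns and Pitt [13] learn patterns with boundedly many variables under product distributions, using unions as hypotheses. Gao [10] considers teaching erasing patterns that have at most one frequent variable. For unions of term trees with repeated variables, Matsumoto *et al.* [15] prove hardness for membership, subset and restricted equivalence queries, where no counterexamples are returned.

In this paper, we allow gap variables to repeat and show that one parameter controls the complexity. The *index* of a pattern is the largest $h$ such that $h$ distinct gap variables occur at least $h$ times each. The *cost* of a learner is the total size of its queries. Assume an infinite alphabet and targets of $m$ patterns without repeated tree variables. Allow forests of any index as hypotheses, and let $n$ bound the sizes of target patterns and counterexamples. We prove the following.

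- **Fixed index $h\ge1$.** Cost $\Omega((n/\log n)^h)$ is necessary (Theorem 7), and cost $O(m^3n^{h+4}\log(mn))$ is sufficient if computation is free (Theorem 13). Time $m^2n^{2h+O(1)}$ is sufficient (Theorem 11).
- **Unrestricted index.** Cost $2^{\Omega(\sqrt{n\log n})}$ is necessary, and time $m^22^{O(\sqrt{n\log n})}$ is sufficient (Theorems 7 and 11).
- **Dichotomy.** A downward closed restriction on the numbers of occurrences of gap variables gives a polynomial time learnable class exactly when it bounds the index (Corollary 12).

These results also hold for unions of string patterns (Corollary 15). A bound of a similar form, $2^{\tilde\Theta(\sqrt n)}$, is known for properly learning polynomial-size DNF from equivalence queries alone [11].

Tree variables behave differently. Theorem 13 of the report [6] asserts that forests with repeated tree variables are learnable in polynomial time. We show that this is false under the definitions given there (Theorem 16). In summary, forests tolerate any fixed number of arbitrarily repeated gap variables per pattern, but not one arbitrarily repeated tree variable.

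Section 2 gives the definitions. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 treats repeated tree variables, and Section 6 concludes.

## 2 Preliminaries

Let $\Sigma$, $\Gamma$ and $\mathbf X$ be disjoint countably infinite sets of *constants* (or letters), *gap variables* and *tree variables*. Logarithms are to base 2, and $[M]=\{1,\dots,M\}$.

### 2.1 Ordered tree patterns

A *pattern* is a nonempty ordered tree whose internal nodes have labels in $\Sigma\cup\Gamma$ and whose leaves have labels in $\Sigma\cup\mathbf X$. Its size $|t|$ is its number of nodes. A *tree* is a pattern without variables, and a *forest* is a finite set of patterns. Two patterns are *variants* if they differ by a renaming of variables. The *shape* of a pattern is its underlying unlabeled ordered tree.

We write $RGT$ for the class of patterns in which no tree variable is repeated. Gap variables may be repeated freely. The members of $RGT$ of index at most $h$ form the class $RGT_h$. In a member of $RGT_h$, at most $h$ gap variables occur more than $h$ times.

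### 2.2 Matching semantics

**Definition 1** A *matching* from a pattern $p$ to a pattern $t$ assigns to each node $u$ of $p$ a nonempty downward path $\phi(u)$ of $t$, subject to the following conditions.

1. The root of $p$ is assigned the root of $t$ alone. Every node that is not a gap node is assigned a single node.
2. The paths assigned to the children of $u$ start at distinct children of the last node of $\phi(u)$, in the same left-to-right order.
3. If $u$ has a constant label, then $\phi(u)$ has the same label.
4. Nodes with the same tree variable are assigned roots of identical subtrees.
5. Nodes with the same gap variable are assigned paths that spell the same word.

We write $p\sqsupseteq t$, and say that $p$ *matches* $t$, if a matching exists. The word in condition 5 is the *value* of the gap variable. The language $L(p)$ is the set of trees matched by $p$, and $L(T)=\bigcup_{p\in T}L(p)$. A forest *covers* $t$ if one of its members matches $t$.

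When no gap variable is repeated, this is the into-matching of [6], with a gap standing for a nonempty path. By condition 2, the paths of a matching are pairwise disjoint, and their union is closed under taking ancestors.

**Lemma 1** *Let $p,s,t\in RGT$, and let $T\subseteq RGT$ be a forest.*

1. *If $p\sqsupseteq t$, then $|p|\le|t|$ and every constant of $p$ occurs in $t$.*
2. *If $p\sqsupseteq s$ and $s\sqsupseteq t$, then $p\sqsupseteq t$.*
3. *$L(t)\subseteq L(T)$ if and only if $T$ covers $t$.*

**Proof:** Part 1 is immediate. For part 2, let $\phi$ and $\psi$ be the two matchings. If $\phi(u)=v_1\cdots v_j$, assign to $u$ the path $\psi(v_1)\cdots\psi(v_j)$, keeping only its first node when $u$ carries a tree variable. Conditions 1–3 hold, and condition 4 is vacuous. The word spelled by $\psi(v_i)$ depends only on the label of $v_i$, which gives condition 5.

The "if" direction of part 3 follows from part 2. For the converse, replace the variables of $t$ by distinct letters that occur in neither $t$ nor $T$. The resulting tree lies in $L(t)$, and a matching from a member of $T$ to this tree is also a matching to $t$. ■

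### 2.3 Learning model

We use Angluin's model [3] with deterministic learners. Let $T$ be the target forest.

- An *equivalence query* $EQ(H)$ proposes any forest $H$. The answer is *yes* if $L(H)=L(T)$, and otherwise a tree in the symmetric difference.
- A *subset query* $SQ(t)$ proposes any pattern and asks whether $L(t)\subseteq L(T)$.
- A *membership query* $MQ(w)$ asks whether the tree $w$ lies in $L(T)$.

We count the final output as an equivalence query, so a learner finishes when such a query is answered *yes*. The size of a query is its number of nodes, or 1 for the empty forest. The *cost* of a run is the sum of the sizes of its queries. Since queries must be written down, cost is a lower bound on time.

As in [6], a resource bound must hold at every stage, in terms of the largest counterexample received so far. A lower bound of $C$ *at size $n$* therefore means the following. For every learner, even one that knows $m$ and $n$, some target with patterns of size at most $n$ and some truthful answers force cost at least $C$ before any counterexample larger than $n$ appears.

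## 3 Lower Bounds for Patterns with Repeated Gaps

We construct a random pattern whose language always contains a fixed set $K$. Any given tree outside $K$ of moderate size is very unlikely to be matched, while no small forest describes the small members of $K$ without leaving $K$. The general plan is that of approximate fingerprints [4] and certificates [12].

### 3.1 Outline of the construction

Fix distinct letters $a,b,c$. We identify a word with the path that spells it from the root downward. The parameters are positive integers $J,r,q,M$ and $g>r$.

For each $j\in[J]$, take a *group* of $r$ gap variables $\gamma_{j1},\dots,\gamma_{jr}$. A *block* of this group is a uniformly random ordering of $g$ items: the $r$ variables and $g-r$ copies of $a$. The *pool* $\pi_j$ is a concatenation of $q$ such blocks, and all blocks are independent. The *display* of the group is the fixed word
$$\delta_j=(b\,\gamma_{j1}\,a\,\gamma_{j1})\cdots(b\,\gamma_{jr}\,a\,\gamma_{jr}).$$
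The target is the path
$$p=b\,\pi_1\delta_1\;b\,\pi_2\delta_2\cdots b\,\pi_J\delta_J\;b .$$
It has $Jr$ gap variables, each occurring $q+2$ times, and no tree variables. It matches a tree $w$ exactly when some path from the root of $w$ spells the result of substituting nonempty words for the variables of $p$.

For a vector $\ell=(\ell_{ji})$ of positive integers, let $w_\ell$ be the result of substituting $a^{\ell_{ji}}$ for each $\gamma_{ji}$. This word does not depend on the random choices. The displays show that distinct vectors give distinct words. All $w_\ell$ end in $b$ and contain equally many $b$'s, so none is a prefix of another.

Let $K$ be the set of trees in which some path from the root spells some $w_\ell$. Then $K\subseteq L(p)$ for every choice of $p$. The paths $w_\ell$ with $\ell\in[M]^{Jr}$ are the *test trees*. Both $p$ and the test trees have size at most $n$ provided that
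$$1+J(1+qg+4r)+(M-1)Jr(q+2)\le n. \tag{1}$$

For an arbitrary pattern $t$, let $\tilde t$ be the tree obtained by changing every variable to $c$. Clearly $\tilde t\in L(t)$.

**Lemma 2** *If $\tilde t\in K$, then $L(t)\subseteq K$ and $t$ matches at most one test tree.*

**Proof:** No $w_\ell$ contains $c$, so $t$ has a path of constant nodes from its root that spells some $w_\ell$. Every tree in $L(t)$ has such a path too. A test tree with this path is $w_\ell$ itself. ■

### 3.2 Two lemmas on words

The first lemma shows that a display leaves few possible values for its variables. It is a relative of the three squares lemma [9].

**Lemma 3** *For a nonempty word $W$, there are at most $2\log|W|$ nonempty words $u$ such that $buau$ is a suffix of $W$.*

**Proof:** Let $y_1y_2\cdots$ be the reversal of $W$. Call $k$ *good* if it is the length of such a word $u$, that is,
$$y_{k+1}=a,\qquad y_{2k+2}=b,\qquad y_{k+1+i}=y_i\quad(1\le i\le k).$$
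Suppose that $k$ and $k+d$ are good, where $1\le d\le k$. For $1\le i\le k+1-d$ we have $y_i=y_{k+1+(i+d)}$. The right side equals $y_{i+d}$ if $i+d\le k$, and equals $b$ if $i+d=k+1$. Hence $y_1\cdots y_k$ has period $d$, and $y_{k+1-d}=b$.

Suppose that $k+d+e$ is also good, where $e\ge1$ and $d+e\le k$. By the same argument, $y_1\cdots y_{k+d}$ has period $e$. Then
$$a=y_{k+1}=y_{k+1-e}=y_{k+1-e-d}=y_{k+1-d}=b,$$
a contradiction. So each interval $[2^i,2^{i+1})$ contains at most two good numbers. All good numbers are smaller than $|W|/2$, and the bound follows. ■

The second lemma shows that a block is hard to guess unless all values are powers of $a$. Its proof uses the classical ordering of words by their infinite powers. Put
$$\rho=(2\log g+2)/g .$$

**Lemma 4** *Let $u_1,\dots,u_g$ be nonempty words, one of which is $a$ and one of which is not a power of $a$. For any word $W$, their concatenation in a uniformly random order equals $W$ with probability at most $\rho$.*

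**Proof:** Regard the letters involved as distinct digits in some base $\beta$, with $a$ as the digit 0. Write $\langle u\rangle$ for the number represented by $u$, and put $f(u)=\langle u\rangle/(\beta^{|u|}-1)$. The identity
$$\langle uv\rangle-\langle vu\rangle=\langle u\rangle(\beta^{|v|}-1)-\langle v\rangle(\beta^{|u|}-1)$$
shows that this difference has the sign of $f(u)-f(v)$.

The numbers $f(u_i)$ are not all equal. Hence the items that minimize $f$ and those that maximize $f$ form disjoint sets. Let $E$ be one of these sets with $|E|\le g/2$, and fix $e\in E$. Generate the random order by first ordering the other $g-1$ items and then inserting $e$ into one of the $g$ slots.

As $e$ moves from left to right, the number represented by the concatenation changes monotonically. It changes strictly whenever $e$ passes an item outside $E$. So at most $R+1$ slots produce $W$, where $R$ is the length of the longest run of members of $E$ in the order of the other items.

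At most half of those items belong to $E$. For $\lambda=\lceil2\log g\rceil$, we therefore have $\Pr[R\ge\lambda]\le g2^{-\lambda}\le1/g$. The probability of obtaining $W$ is at most $1/g+\lambda/g\le\rho$. ■

### 3.3 Analysis

**Lemma 5** *If $w\notin K$ is a tree of size $S$, then*
$$\Pr[w\in L(p)]\le J\,S\,(2\log S)^r\rho^q .$$

**Proof:** Suppose that $p$ matches $w$. Since $w\notin K$, some group $j$ has a variable whose value is not a power of $a$. Record $j$, the node $z$ at which the image of $\delta_j$ ends, and the values of the variables in group $j$.

There are at most $JS$ choices for $j$ and $z$. The node $z$ determines the word spelled from the root to $z$. Reading $\delta_j$ from right to left and applying Lemma 3 once for each variable, we obtain at most $(2\log S)^r$ choices for the values. This list of possible records depends only on $w$.

Fix a record. Under its values, all blocks of group $j$ have images of the same known length. So the record prescribes the word that each of the $q$ blocks must spell. By Lemma 4 and independence, they all do so with probability at most $\rho^q$. Summing over the records proves the lemma. ■

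**Lemma 6** *Assume (1). Let $C$ be a positive integer such that*
$$C<M^{Jr}\qquad\text{and}\qquad J\,C\,(2\log C)^r\rho^q<1. \tag{2}$$
*Then learning the patterns $p$ with EQ, SQ and MQ requires cost greater than $C$ at size $n$.*

**Proof:** As long as the total cost is at most $C$, answer as follows.

- To $MQ(w)$, answer *yes* exactly when $w\in K$.
- To $SQ(t)$, answer *yes* exactly when $\tilde t\in K$.
- To $EQ(H)$, return a test tree outside $L(H)$ if there is one. Otherwise, since $H$ has at most $C<M^{Jr}$ members, some $t\in H$ matches two test trees. Then $|t|\le n$, and $\tilde t\notin K$ by Lemma 2. Return $\tilde t$.

These answers do not depend on $p$. No equivalence query is answered *yes*, and all counterexamples have size at most $n$.

By Lemma 2 and $K\subseteq L(p)$, the *yes* answers and the returned test trees are correct for every $p$. Each remaining answer is correct provided that one particular tree outside $K$, of size at most that of the query, is not in $L(p)$. The sizes of these trees sum to at most $C$. By Lemma 5 and (2), some $p$ matches none of them. All the answers are truthful for this $p$, and the learner has not finished. ■

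**Theorem 7** *For sufficiently large $n$, learning a single path in $RGT$ with EQ, SQ and MQ, using arbitrary forests as hypotheses, requires the following cost at size $n$.*

1. *$\Omega((n/\log n)^h)$ for paths with $h$ gap variables, and hence for $RGT_h$, for each fixed $h\ge1$.*
2. *More than $n^{h-3}$ for paths with $h$ gap variables occurring exactly $h$ times each, for each fixed $h\ge4$.*
3. *At least $2^{\sqrt{n\log n}/5}$ for unrestricted paths.*

**Proof:** We apply Lemma 6 three times.

For part 1, take $J=h$, $r=1$, $g=64$, $q=\lceil h\log n\rceil$ and $M=\lfloor n/(2h(q+2))\rfloor$. The left side of (1) is at most $n/2+O(\log n)$. Since $\rho<1/4$, we have $\rho^q\le n^{-2h}$. Thus $C=M^h-1$ satisfies (2).

For part 2, take $J=h$, $r=1$, $q=h-2$ and $g=M=\lfloor n/(4h^2)\rfloor$. The left side of (1) is at most $n/2+O(1)$. For $C=n^{h-3}$ we have $C<M^h$, and the product in (2) is $O((\log n)^{h-1}/n)$.

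For part 3, take
$$q=\lfloor\sqrt{n/\log n}\rfloor,\quad r=\lfloor n^{1/4}\rfloor,\quad g=r+1,\quad J=\lfloor n/(4qr)\rfloor,\quad M=2 .$$
The left side of (1) is $(2+o(1))Jqr\le(1/2+o(1))n$. Both $Jr$ and $q\log(1/\rho)$ equal $(1/4+o(1))\sqrt{n\log n}$. For $C=\lfloor2^{\sqrt{n\log n}/5}\rfloor$, we have $J(2\log C)^r=2^{o(\sqrt n)}$. Hence (2) holds. ■

## 4 Learning Forests with Repeated Gaps

In this section, the target $T\subseteq RGT$ has at most $m$ members. By Lemma 1, a subset query on $t\in RGT$ tells whether $T$ covers $t$.

### 4.1 Outline of the algorithm

The algorithm in Fig. 1 has a threshold $k\ge1$. A gap variable of a target pattern is *light* if it occurs at most $k$ times in that pattern, and *heavy* otherwise. The algorithm shortens the values of light variables by exhaustive search. It does not search for heavy variables. In effect, it learns a separate pattern for each vector of lengths of their values.

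```
Algorithm LEARN-RGF(k)
  H := ∅;
  while EQ(H) returns a counterexample w do
    t := w;
    while some step t' of t relative to H has SQ(t') = yes do
      t := t';
    H := H ∪ {t};
  return H;
```

Figure 1: A learning algorithm for forests with repeated gaps

### 4.2 Generalization of patterns

For $s,t\in RGT$ of the same shape, let $s\vee t$ be the following pattern of that shape. Consider a node with label $\alpha$ in $s$ and label $\beta$ in $t$. If $\alpha=\beta\in\Sigma$, the node keeps this label. Otherwise it receives a new tree variable if it is a leaf, and the gap variable $\gamma_{(\alpha,\beta)}$ if it is internal.

A *step of $t$ relative to $H$* is a pattern obtained by one of three operations.

- **Prune.** Delete a leaf other than the root. If its parent is a gap node that becomes a leaf, give the parent a new tree variable.
- **Shrink.** Choose between 1 and $k$ disjoint two-node downward paths that spell the same word. In each, the upper node must be a non-root node with one child, and the lower node must be internal. Contract each path to one node, and give all these nodes the same new gap variable.
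- **Merge.** Form $s\vee t$ for some $s\in H$ of the same shape, provided that $s\vee t$ is not a variant of $t$.

Pruning and shrinking follow [1, 6, 14]. The operation $\vee$ is a form of Plotkin's least general generalization [16], and testing it with subset queries follows [5]. A pattern of size at most $n$ has at most $n+n^k+\#H$ steps, where $\#H$ is the number of members of $H$.

Let $\nu(t)$ be the number of distinct variables in $t$. We use the measure $2|t|-\nu(t)$ of [6].

**Lemma 8**

1. *We have $\nu(s\vee t)\ge\nu(t)$, with equality only if $s\vee t$ is a variant of $t$. The same holds with $s$ in place of $t$.*
2. *Every step $t'$ of $t$ satisfies $t'\sqsupseteq t$ and has smaller measure than $t$.*

**Proof:** The label of a node in $s\vee t$ determines its label in $t$. Under this map, each variable of $t$ is the image of a variable of $s\vee t$. If the numbers of variables agree, the map is a renaming. The argument for $s$ is symmetric.

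For part 2, assign to each contracted node its two-node path, and assign every other node to itself. This is a matching from $t'$ to $t$. Prune and Shrink lower the size by at least one and lower $\nu$ by at most one. Merge preserves the size and raises $\nu$. ■

Call $t$ *reduced for $T$ relative to $H$* if $T$ covers $t$ but covers no step of $t$ relative to $H$.

**Lemma 9** *Let $t$ be reduced for $T$, and let $\phi$ be a matching from $p\in T$ to $t$. Then every node of $t$ lies on a path of $\phi$, and every light variable of $p$ has a value of length 1.*

**Proof:** Call a node *used* if it lies on a path of $\phi$. The used nodes are closed under taking ancestors. So if some node is unused, then some leaf is unused. Prune this leaf.

If its parent is relabeled, the parent was a gap node with no used child. It was therefore neither the image of a constant nor on the path of a gap node of $p$, since every node on such a path has a used child. Thus $\phi$ remains a matching whether or not the parent is relabeled. This contradicts that $t$ is reduced.

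Since all nodes are used, a node of a path $\phi(u)$ other than its last has exactly one child. Suppose that a light variable has a value of length at least 2. None of its paths contains the root, and all their nodes are internal. Apply Shrink to the first two nodes of each of these paths. The shortened paths still spell a common word, and the other paths are unchanged. So $p$ matches the result, again a contradiction. ■

### 4.3 Analysis

Put $V=n^h$ when $T\subseteq RGT_h$ and $k=h$. For arbitrary $T$ and $k$, put $V=2^{n/k}$. In either case, let
$$B=m(n+1)V .$$

**Lemma 10** *Let $t_1,\dots,t_N\in RGT$ have size at most $n$, with no two being variants. If each $t_i$ is reduced for $T$ relative to $\{t_1,\dots,t_{i-1}\}$, then $N\le B$.*

**Proof:** For each $t_i$, choose a member $p\in T$ and a matching from $p$ to $t_i$. The *type* of $t_i$ consists of $p$ and the lengths of the values of its heavy variables.

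These lengths are positive, and their sum is at most $n/k$ because the paths of a matching are disjoint. If $p$ has $d$ heavy variables, there are thus at most $\binom{\lfloor n/k\rfloor}{d}$ length vectors. This number is at most $2^{n/k}$. When $p\in RGT_h$ and $k=h$, we have $d\le h$, so it is also at most $n^h$. Hence there are at most $mV$ types.

Suppose that $t_i$ and $t_j$ have the same type, with $i<j$. By Lemma 9, the shape of each is obtained from $p$ by stretching every gap node to a path whose length is determined by the type. So they have the same shape, and the two matchings consist of the same paths in this shape.

These paths also form a matching from $p$ to $t_i\vee t_j$. Indeed, the images of constants keep their labels. Two paths that spell equal words in $t_i$ and equal words in $t_j$ spell equal words in $t_i\vee t_j$.

Since $t_j$ is reduced, $t_i\vee t_j$ is a variant of $t_j$. It is then not a variant of $t_i$, so Lemma 8 gives $\nu(t_j)>\nu(t_i)$. As $0\le\nu\le n$, each type occurs at most $n+1$ times. ■

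**Theorem 11** *Let $n$ bound the size of the counterexamples. Using EQ and SQ, with forests over $RGT$ as hypotheses, LEARN-RGF exactly learns*

1. *forests of $m$ patterns in $RGT_h$ in time $m^2n^{2h+O(1)}$, with $k=h\ge1$;*
2. *forests of $m$ patterns in $RGT$ in time $m^22^{O(\sqrt{n\log n})}$, with $k=\lceil\sqrt{n/\log n}\rceil$.*

**Proof:** By induction, $T$ covers every member of $H$, so every counterexample $w$ is positive. By Lemma 8, the inner loop makes at most $2n$ changes. It ends with a reduced pattern $t\sqsupseteq w$, and $|t|\le n$. Since $w\notin L(H)$, this pattern is not a variant of a member of $H$.

Lemma 10 now bounds the number of counterexamples by $B$. The total time is $B(n^k+B)\,n^{O(1)}$, which gives both bounds. ■

Part 1 needs no knowledge of $m$ or $n$. In part 2, an unknown $n$ is handled by doubling a guess and restarting whenever a larger counterexample appears.

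The *profile* of a pattern is the multiset of the numbers of occurrences of its gap variables. A set of profiles is *downward closed* if it is closed under lowering or removing an entry.

**Corollary 12** *Let $\Pi$ be a downward closed set of profiles. Forests of patterns in $RGT$ with profiles in $\Pi$ are polynomial time learnable with EQ, SQ and MQ, using arbitrary forests as hypotheses, if and only if these patterns have bounded index.*

**Proof:** If the index is bounded, apply Theorem 11. Otherwise, for every $h$, the set $\Pi$ contains the profile with $h$ entries equal to $h$. Part 2 of Theorem 7 then excludes every polynomial bound. ■

### 4.4 Reducing the exponent

The exponent in Theorem 11 is about twice that in Theorem 7. For query cost, we can remove the factor 2. We use the version space method of [8, 12], running LEARN-RGF against a vote of the remaining candidates. No single candidate need agree with the whole run, but Lemma 10 also applies to parts of a run.

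**Theorem 13** *Let $h\ge1$, $m$ and a bound $n\ge2$ on the counterexamples be given. With unrestricted computation, forests of at most $m$ patterns in $RGT_h$ can be learned with EQ and SQ at cost $O(m^3n^{h+4}\log(mn))$, using forests over $RGT$ as hypotheses.*

**Proof:** Put $k=h$, $B=m(n+1)n^h$, $E=1+n+n^h+2B$ and $\varepsilon=1/(2E)$.

The learner keeps a set $\Delta$ of letters, initially empty. A *phase* is a period in which $\Delta$ is unchanged. Let $P$ be the finite set of patterns in $RGT$ of size at most $n$ with constants in $\Delta$, taken up to renaming. By Lemma 1, $T$ and $T\cap P$ cover the same members of $P$.

At the start of a phase, the *candidates* are all forests of at most $m$ patterns from $P\cap RGT_h$. Whenever the learner finds out whether $T$ covers some $t\in P$, it discards the candidates that disagree. The candidate $T\cap P$ is never discarded.

Call $t\in P$ *popular* if at least a fraction $1-\varepsilon$ of the candidates cover it, and *rare* if at most a fraction $\varepsilon$ do. While some $t\in P$ is neither, the learner asks $SQ(t)$. Each such query discards more than a fraction $\varepsilon$ of the candidates.

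*Building a hypothesis.* When every pattern in $P$ is popular or rare, the learner builds a forest without asking queries. Start with $H=\emptyset$. While some popular $t\in P$ is not covered by $H$, repeatedly replace $t$ by a popular step relative to $H$. When no such step remains, add the result to $H$.

All steps stay in $P$. By Lemmas 1 and 8, each added pattern matches the pattern from which it was obtained, so no two added patterns are variants.

We claim that at most $2B$ patterns are added. Otherwise consider the first $2B+1$. Each is popular, and its at most $E-1$ steps relative to its predecessors are rare. It is therefore reduced for at least a fraction $1-E\varepsilon=1/2$ of the candidates. By averaging, there is one candidate for which more than $B$ of these patterns are reduced. They remain reduced when the other patterns are removed from the sequence. This contradicts Lemma 10, applied to that candidate.

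Thus $H$ consists of at most $2B$ popular patterns and covers every popular pattern. The learner asks $EQ(H)$.

*Using a counterexample $w$.* If $w$ is negative, some $t\in H$ matches $w$. Then $T$ does not cover the popular pattern $t$, so at most a fraction $\varepsilon$ of the candidates survive.

If $w$ is positive, remove its letters outside $\Delta$ one at a time. To remove a letter, replace its internal occurrences by one new gap variable and its leaf occurrences by distinct new tree variables. Ask a subset query after each removal. A matching from a member of $T$ survives the removal of any letter that this member does not contain. There are two cases.

- Some answer is *no*. At the first such answer, the letter just removed occurs in a member of $T$ of size at most $n$. Add it to $\Delta$ and start a new phase.
- All answers are *yes*. Then $T$ covers the resulting pattern $\hat w\in P$. Since $\hat w\sqsupseteq w$ and $w\notin L(H)$, the forest $H$ does not cover $\hat w$. So $\hat w$ is rare, and at most a fraction $\varepsilon$ of the candidates survive.

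*The cost.* The set $\Delta$ has at most $mn$ letters, so there are at most $mn+1$ phases. Each starts with at most $2^A$ candidates, where $A=O(mn\log(mn))$. A phase therefore contains $O(A)$ equivalence queries of size $O(Bn)$, and $O(A/\varepsilon+An)$ subset queries of size at most $n$. Since $E=O(mn^{h+1})$, the total cost is
$$O(mn\cdot A\cdot En)=O(m^3n^{h+4}\log(mn)).$$
■

**Corollary 14** *If $m$ is known, subset queries in Theorems 11 and 13 can be replaced by membership queries, at the price of a factor polynomial in $m$ and $n$.*

**Proof:** To answer $SQ(t)$, form $m|t|+1$ trees by replacing the variables of $t$ injectively with letters not in $t$, using pairwise disjoint sets of letters. If $T$ covers $t$, all these trees lie in $L(T)$. One of the sets avoids all letters of the members of $T$ of size at most $|t|$. If $T$ does not cover $t$, the corresponding tree is not in $L(T)$. ■

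**Corollary 15** *Theorems 7, 11 and 13 and Corollaries 12 and 14 also hold for non-erasing string patterns over an infinite alphabet, with finite unions as targets and hypotheses.*

**Proof:** Let $p\sqsupseteq t$ mean that $t$ is obtained by substituting nonempty words for the variables of $p$. Lemma 1 holds as before. In Section 3, take $K$ to be the set of words $w_\ell$.

In Section 4, treat every position as an internal non-root node and omit Prune. Shrink then replaces at most $k$ disjoint occurrences of a two-symbol word by a new variable. The first assertion of Lemma 9 is automatic, and the other arguments are unchanged. ■

## 5 Forests with Repeated Tree Variables

Section 4 depends on the transitivity of matching. With repeated tree variables, transitivity fails:
$$b(x,x)\sqsupseteq b(a,a)\sqsupseteq b(a,a(c)),\qquad b(x,x)\not\sqsupseteq b(a,a(c)).$$
This example uses only the conditions of [6, Definition 1], under which a constant leaf may be mapped to an internal node. It contradicts [6, Lemma 2]. The next theorem shows that no other algorithm can recover the forest theorem [6, Theorem 13], even with membership queries added. It does not bear on single patterns or on forests without repeated variables.

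**Theorem 16** *Let $n\ge5$. Consider forests of three gap-free patterns, each with at most one repeated tree variable. Learning them with EQ, SQ and MQ, using arbitrary forests as hypotheses, requires at least $2^{n-4}-1$ queries at size $n$, whatever the sizes of the queries.*

**Proof:** Put $N=n-4$. For a nonempty $S\subseteq[N]$, let
$$p_S=b(u_1,\dots,u_N,x,x),$$
where $u_i=x$ for $i\in S$ and $u_i=a$ otherwise. The target is $T_S=F\cup\{p_S\}$, where
$$F=\{\,b(y_1,\dots,y_{N+3}),\ \ b(a(y),x,x)\,\}.$$
Let $w_0=b(a,\dots,a)$ have $N+2$ leaves, and put $K'=L(F)\cup\{w_0\}$. Then $K'\subseteq L(T_S)$ for every $S$.

We claim that a tree $w\notin K'$ lies in at most one $L(T_S)$. Suppose that $p_S$ matches $w$. The first member of $F$ does not match $w$, so the root of $w$ has exactly $N+2$ children. The subtrees at the positions in $S\cup\{N+1,N+2\}$ are copies of one tree $s$, and the other children have label $a$.

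The second member of $F$ does not match $w$ either. Hence every child labeled $a$ among the first $N$ is a leaf. Since $S$ is nonempty, if the root of $s$ had label $a$, we would have $w=w_0$. So $S$ is exactly the set of positions in $[N]$ whose label is not $a$. This proves the claim.

Answer $MQ(w)$ with *yes* exactly when $w\in K'$, and $SQ(t)$ with *yes* exactly when $L(t)\subseteq K'$. To $EQ(H)$, return $w_0$ if $w_0\notin L(H)$. Otherwise choose $t\in H$ that matches $w_0$.

- If $t\ne w_0$, return $\tilde t$. This tree differs from $w_0$, has height at most 1, and has at most $N+2$ leaves. So it lies in $L(H)\setminus K'$.
- If $t=w_0$, return $b(a,\dots,a,a(c))$, obtained by attaching $c$ to the last leaf of $w_0$. This tree also lies in $L(H)\setminus K'$.

All target patterns and counterexamples have size at most $n$. By the claim, each answer is wrong for at most one $S$. After $2^N-2$ queries, some target is still consistent with all answers, and no equivalence query has been answered *yes*. ■

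## 6 Conclusion

Over an infinite alphabet and without repeated tree variables, the assumption that gaps are distinct can be weakened to bounded index. No downward closed condition on occurrence counts that leaves the index unbounded permits polynomial time learning by forests. At index $h$, the exponent of $n$ in the optimal query cost lies between $h$ and $h+4$. With no restriction on the index, the optimal cost and time are $2^{\Theta(\sqrt{n\log n})}$ for polynomially many patterns.

Three questions remain. Can running time $m^{O(1)}n^{h+O(1)}$ be achieved? Can the hypotheses be kept at index $h$? Does bounded index suffice for a single pattern that also has repeated tree variables?
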